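# THE COST OF FINDING THE RANK, OR A STARTING MATRIX FOR BROYDEN'S METHOD, OVER AN ALGEBRAICALLY CLOSED FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's methods can solve every consistent system with a rank deficient $n\times n$ matrix only if the starting matrix is suited to it. A random starting matrix is very likely to be suitable, and randomized methods guess the rank using $O(n)$ matrix-vector products and $O(n)$ storage. We show that certainty costs far more. Consider methods over an algebraically closed field that reach the matrix only through products with it and its transpose, use field operations and equality tests, keep $S$ numbers between products, and never answer incorrectly. For $Cn\le S\le n^2/C$, with $C$ an absolute constant, finding a suitable starting matrix or the rank takes $\Theta(n^3/S)$ products. The lower bound holds for Las Vegas methods, and also for the minimal polynomial. The upper bound is deterministic. Methods that exploit positivity over the real numbers are not covered.

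**Key words.** Broyden's method, rank deficient systems, Krylov methods, time-space tradeoffs.

**AMS(MOS) subject classifications.** 65F10, 65H10, 68Q17, 68W30

## 1. Introduction.

Applied to $g(x)=Ax-b$, the methods of Broyden [3] take the form

$$s_k=-H_kg(x_k),\qquad x_{k+1}=x_k+s_k,\qquad y_k=As_k,$$

$$H_{k+1}=H_k+(s_k-H_ky_k)v_k^T,\qquad v_k^Ty_k=1 .$$

Gay [7] discovered that they terminate within $2n$ steps when $A$ is nonsingular. O'Leary [11] traced this to a nested sequence of subspaces containing the residuals. Her argument is algebraic and leaves the $v_k$ almost free. If they are all parallel, then $H_k-H_0$ has rank one. Barring breakdown, the iteration then needs only $O(n)$ storage, as do the related IDR methods [14].

For matrices of rank $p$, Gerber and Luk [8] and O'Leary [11, §4] obtain termination in $2p$ steps, but they assume that $H_0$ has been matched to $A$. We ask whether such an $H_0$, or the number $p$, can be found as cheaply as the iteration can be run.

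If a small probability of error is acceptable, the answer is yes. The methods of Wiedemann [15] and of Kaltofen and Saunders [9] find the minimal polynomial and the rank over any large field with $O(n)$ products and $O(n)$ storage. Saunders, Storjohann, and Villard [12] certify the rank by a trace identity, but they need positivity. Block methods certify it over general fields at greater cost [6]. The matrix-vector lower bounds for linear systems in [5] allow unlimited storage, so they cannot exceed $n$. We know of no superlinear bound for the problems considered here.

We determine the cost for methods that never err and whose correctness rests on algebra alone, meaning that they are valid over an algebraically closed field. With $S\ge Cn$ stored numbers and $1\le p\le n/2$, deciding whether $\operatorname{rank}A\le p$ takes

$$\Theta\left(n+\frac{np^2}{S}\right)$$

products. For $Cn\le S\le n^2/C$, finding a starting matrix takes $\Theta(n^3/S)$ products. In this model, then, $O(n)$ products suffice only with storage of the order of the whole matrix. With $O(n)$ storage, removing the chance of error multiplies the number of products by order $n$.

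Three ideas in the lower bound have precedents. Cutting a computation into short blocks is due to Borodin and Cook [2]. Measuring storage by dimension goes back to Abelson [1]. Marsden, Sharan, Sidford, and Valiant [10] used the difficulty of producing many null vectors from a small memory. A method that reports the rank need not produce any null vectors, however. Our main step is to count the equations that it verifies.

## 2. The Character of the Starting Matrix.

Let $\mathbf R$ and $\mathbf N$ denote range and null space. Call $H$ *admissible* for $A$ if

$$AH\,\mathbf R(A)=\mathbf R(A),$$

or equivalently if $\operatorname{rank}(AHA)=\operatorname{rank}A$. Over the reals, the Gerber–Luk conditions $\mathbf R(H_0)=\mathbf R(A^T)$ and $\mathbf N(H_0)=\mathbf N(A^T)$ imply admissibility. No weaker property will serve.

**LEMMA 2.1.** *If $H_0$ is not admissible, there is a $b\in\mathbf R(A)$ for which no member of Broyden's family, started at $x_0=0$, reaches a solution.*

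*Proof.* Let $b\in\mathbf R(A)$. Both $g(x_k)$ and $y_k$ lie in $\mathbf R(A)$, so $s_k$ and $s_k-H_ky_k$ lie in $H_k\mathbf R(A)$. Hence $H_{k+1}\mathbf R(A)\subseteq H_k\mathbf R(A)$, and every iterate lies in $H_0\mathbf R(A)$. Choose $b$ outside $AH_0\mathbf R(A)$. □

Conversely, if $H_0$ is admissible and $b\in\mathbf R(A)$, the iteration is Broyden's method for the nonsingular restriction of $AH_0$ to $\mathbf R(A)$. The termination theory then applies in dimension $p$.

The following consequence of admissibility is the one we will use.

**LEMMA 2.2.** *If $H$ is admissible for $A$, then $AH$ has exactly $\operatorname{rank}A$ nonzero eigenvalues, counted with multiplicity.*

*Proof.* The matrix $AH$ maps the whole space into $\mathbf R(A)$ and is invertible there. □

## 3. The Behavior of Methods with Limited Storage.

Let $\mathbb F$ be an algebraically closed field of any characteristic. A set is *constructible* if it is described by finitely many polynomial equations and inequations. A map is *piecewise rational* if its domain splits into finitely many constructible sets, on each of which it is given by rational functions with nonvanishing denominators.

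A *method with $S$ registers and $T$ products* has states $\sigma_0,\dots,\sigma_T\in\mathbb F^S$. At step $t$ it computes from $\sigma_{t-1}$ a vector $u_t$ and a choice between $Au_t$ and $A^Tu_t$. It then computes $\sigma_t$ from $\sigma_{t-1}$ and the chosen product. From $\sigma_T$ it either computes an output or gives up.

All these maps are piecewise rational. They may depend on $t$ and $n$ and may contain arbitrary constants. This describes any program that performs a bounded number of field operations and equality tests between products. Work and temporary storage between products are not charged.

We allow the initial state $\sigma_0$ to be a *hint* that depends on $A$ in any way. Let $D_p$ be the variety of matrices of rank at most $p$. It is irreducible, of dimension $n^2-(n-p)^2$. We fix $1\le p<n$ and make two assumptions.

1. For every matrix and every hint, the method either gives up or is correct.
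2. The matrices in $D_p$ on which some hint keeps it from giving up are Zariski dense in $D_p$.

A correct deterministic method satisfies both. So does a Las Vegas method with finitely many possible random choices and at most $T$ expected products, once its choices are suitably fixed and it is cut off after $T$ products. Indeed, each matrix is handled within $T$ products by some choice, and by irreducibility one choice handles a dense subset of $D_p$.

We consider three tasks, each with a parameter $q$.

- **(R)** Assert that $\operatorname{rank}A\le p$. Here $q=0$.
- **(M)** Output the coefficients of the minimal polynomial of $A$. Here $q=1$.
- **(H)** Output $q$ matrices, at least one of which is admissible for $A$.

In (H), the entries of the matrices may be any fixed polynomials in the output and the entries of $A$. Thus a choice such as $G_1A^TG_2$ is allowed, with $G_1$ and $G_2$ computed by the method.

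Write $\operatorname{td}$ for transcendence degree over $\mathbb F$. The *locus* of a tuple from an extension field is the smallest variety over $\mathbb F$ containing it. We use three standard facts [13].

- (a) The locus is irreducible, and its dimension is the transcendence degree of the tuple. A constructible set over $\mathbb F$ that contains the tuple contains a dense open subset of the locus.
- (b) An irreducible variety of codimension $c$ in affine space agrees, within some open set that meets it, with the zero set of $c$ polynomials.
- (c) A nonempty zero set of $c$ regular functions on an open subset of $\mathbb F^N$ has dimension at least $N-c$.

The pairs in $\mathbb F^S\times D_p$ on which the method does not give up form a constructible set. By Assumption 2, one of its irreducible locally closed pieces projects densely into $D_p$. From now on, let $(\sigma_0,A)$ be a generic point of that piece, with coordinates in an algebraically closed extension $\Omega$ of $\mathbb F$. The method runs on this pair by the same formulas and does not give up. Moreover,

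$$\operatorname{rank}A=p,\qquad \operatorname{td}(A)=\dim D_p .$$

Cut this run into at most $2T/p+1$ *blocks*, each containing at most $\ell=\lceil p/2\rceil$ consecutive products. Attach the computation of the output to the last block.

Consider one block, with initial state $\sigma$. Each product evaluates $n$ linear forms in the entries of $A$. *Keep* a form if it is linearly independent of the earlier forms in the block. Let $\eta\in\Omega^d$ list the values of the kept forms. The discarded values are linear combinations of earlier kept values, with coefficients already known. Everything computed in the block therefore lies in $\mathbb F(\sigma,\eta)$.

The first lemma shows that the data of a block satisfy few relations.

**LEMMA 3.1.** *The locus of $(\sigma,\eta)$ in $\mathbb F^{S+d}$ has codimension at most $2nS/p$.*

*Proof.* Let $V$ and $W$ be the spans of the vectors multiplied in the block by $A$ and by $A^T$, respectively. Put

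$$\kappa=\dim(V\cap\mathbf N(A))+\dim(W\cap\mathbf N(A^T)).$$

We bound $\operatorname{td}(\sigma,\eta)$ from both sides.

For the lower bound, define

$$\mathcal L=\{X: XV=0,\ X^TW=0\},$$

$$\mathcal T=\{X: z^TXx=0\ \text{ for all } z\in\mathbf N(A^T),\ x\in\mathbf N(A)\}.$$

Then $\mathcal L$ has codimension $d$, and $\mathcal T$ is the tangent space of $D_p$ at $A$. The affine space $A+\mathcal L$ is defined over $\mathbb F(\sigma,\eta)$, since its equations are the kept forms. The locus of $A$ over the algebraic closure of that field lies in $(A+\mathcal L)\cap D_p$. Its dimension is therefore at most $\dim(\mathcal L\cap\mathcal T)$.

The annihilator of $\mathcal T$ is $\mathbf N(A^T)\otimes\mathbf N(A)$. The annihilator of $\mathcal L$ is the kernel of the projection of $\Omega^n\otimes\Omega^n$ onto $(\Omega^n/W)\otimes(\Omega^n/V)$. They intersect in

$$(W\cap\mathbf N(A^T))\otimes\mathbf N(A)+\mathbf N(A^T)\otimes(V\cap\mathbf N(A)),$$

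which has dimension at most $(n-p)\kappa$. Consequently

$$\dim(\mathcal L\cap\mathcal T)\le\dim D_p-d+(n-p)\kappa .$$

Since $\dim D_p=\operatorname{td}(A)\le\operatorname{td}(\sigma,\eta)+\dim(\mathcal L\cap\mathcal T)$, we obtain

$$\operatorname{td}(\sigma,\eta)\ge d-(n-p)\kappa. \tag{3.1}$$

For the upper bound, adjoin the products to $\mathbb F(\sigma)$ one at a time. Each raises the transcendence degree by at most its number of kept forms.

Let $V'$ and $W'$ be the spans just before a product $Au$. This product increases $\dim(V\cap\mathbf N(A))$, by one, exactly when $u\notin V'$ and $Au\in AV'$. In that case it contributes $n-\dim W'$ kept forms. Yet it raises the transcendence degree by at most $\dim V'$, because it is a combination of that many earlier products. The shortfall is at least

$$n-\dim W'-\dim V'\ge n-\ell+1 .$$

The same holds for products with $A^T$. There are $\kappa$ such products in all, so

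$$\operatorname{td}(\sigma,\eta)\le S+d-(n-\ell+1)\kappa. \tag{3.2}$$

Comparing (3.1) and (3.2) gives $(p-\ell+1)\kappa\le S$, and hence $\kappa\le2S/p$. By (3.1), the codimension of the locus is at most $S+(n-p)\kappa\le2nS/p$. □

The next lemma shows that these few relations are all that the method has verified.

**LEMMA 3.2.** *There are a Zariski open set $\mathcal U\subseteq\mathbb F^S\times\mathbb F^{n\times n}$, whose extension to $\Omega$ contains $(\sigma_0,A)$, and*

$$c\le\left(\frac{2T}{p}+1\right)\frac{2nS}{p}$$

*regular functions on $\mathcal U$ that vanish at $(\sigma_0,A)$, with the following properties. On their common zero set the method does not give up, and its output is given by a fixed list of functions regular on $\mathcal U$. Any output coordinate that vanishes at $(\sigma_0,A)$ vanishes throughout this zero set.*

*Proof.* Fix a block, and let $Y$ be the locus of $(\sigma,\eta)$. Represent each quantity computed in the block by a rational function on $\mathbb F^{S+d}$ that is regular at $(\sigma,\eta)$ and involves only $\sigma$ and the kept values available at that time. Do the same for the coefficients expressing discarded forms in terms of kept forms.

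By (a) and (b), there is an open set $O$ meeting $Y$ such that:

- all these rational functions are regular on $O$;
- $Y\cap O$ is the zero set in $O$ of $\operatorname{codim}Y$ polynomials;
- on $Y\cap O$, every branch decision, every identity defining a computed quantity, and every chosen relation among the linear forms is as it is at $(\sigma,\eta)$.

In the last block, an output coordinate that vanishes at $(\sigma,\eta)$ also vanishes on $Y\cap O$.

Given another state $\sigma'$ and matrix $A'$, define $\eta'$ recursively by applying the formulas for the kept forms to $A'$. This makes $\eta'$ a rational function of $(\sigma',A')$, regular at $(\sigma,A)$ and equal to $\eta$ there.

Suppose that $(\sigma',\eta')\in Y\cap O$. We claim that the true run from $\sigma'$ on $A'$ follows our formulas throughout the block. Argue by induction on the products. The next vector and the choice of side are given by the formulas, because the branch decisions agree. The kept values are the entries of $\eta'$ by definition. The discarded values are correct because the relations among the forms still hold. Hence the next state is given by its formula.

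Now compose the formulas for successive blocks. This produces rational functions of the hint and the matrix, regular at $(\sigma_0,A)$. Let $\mathcal U$ be the open set on which they are regular and the data of each block lie in its set $O$. Pull back the polynomials defining the sets $Y\cap O$. Lemma 3.1 bounds their total number, and induction on the blocks gives the stated properties. □

We can now prove the main result.

**THEOREM 3.3.** *Let $\mathbb F$ be algebraically closed and $1\le p<n$. A method for (R), (M), or (H) that has $S$ registers and $T$ products and satisfies Assumptions 1 and 2 must have*

$$T\ \ge\ \frac{p^2(n-p)(n-p-q)}{4nS}-\frac p2 .$$

*For (R), it must also have $T\ge n-p$.*

*Proof.* Suppose that the first inequality fails. Then the number $c$ in Lemma 3.2 satisfies

$$c+q(n-p)<(n-p)^2. \tag{3.3}$$

We add $q(n-p)$ equations to those of the lemma. For (H), let $H$ range over the $q$ matrices given by the output formulas. For (M), let $H=I$. For each such $H$, require

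$$\lambda^{n-p}\ \text{ divides }\ \det(\lambda I-A'H). \tag{3.4}$$

This amounts to $n-p$ regular equations in $(\sigma_0',A')\in\mathcal U$. They hold at $(\sigma_0,A)$ because $A$ has rank $p$.

For (M), also shrink $\mathcal U$ so that the polynomial of degree $p$ formed from the leading $p+1$ coefficients of $\det(\lambda I-A')$ has distinct nonzero roots. This open condition holds at some diagonal matrix of rank $p$, and therefore at $A$.

Let $\mathcal Z$ be the common zero set in $\mathcal U$ of all the equations. It has a point over $\Omega$, so it is nonempty by the Nullstellensatz. By (c) and (3.3),

$$\dim\mathcal Z>S+n^2-(n-p)^2=\dim(\mathbb F^S\times D_p).$$

Thus $\mathcal Z$ contains a pair $(\sigma_0',A')$ with $\operatorname{rank}A'>p$. The method does not give up on this pair. We show that its answer is wrong.

For (R), this is immediate.

For (H), condition (3.4) says that each $A'H$ has at most $p$ nonzero eigenvalues. By Lemma 2.2, none of the $q$ matrices is admissible.

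For (M), every matrix in $D_p$ has a minimal polynomial of degree at most $p+1$. The higher output coefficients therefore vanish at $(\sigma_0,A)$, and so they vanish on $\mathcal Z$. But $A'$ has $p$ distinct nonzero eigenvalues, and its zero eigenvalue has multiplicity $n-p$. Since $\operatorname{rank}A'>p$, the zero eigenvalue is defective. The minimal polynomial of $A'$ thus has degree at least $p+2$.

In each case Assumption 1 is contradicted.

Finally, suppose that $T<n-p$ in (R). Take an accepted run on a matrix $B$ over $\mathbb F$ of rank $p$, and let $V$ and $W$ be the spans for the whole run. Their annihilators have dimension greater than $p$. We may therefore choose $y\notin\mathbf R(B)$ annihilating $W$, and $x\notin\mathbf R(B^T)$ annihilating $V$. Then $B+yx^T$ has rank $p+1$ and produces the same run, again contradicting Assumption 1. □

For even $n$ and $p=n/2$, the bound reads

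$$T\ge\frac{n^2(n-2q)}{64S}-\frac n4 .$$

Thus, at this order of cost, being allowed to offer $n/4$ candidate starting matrices is no help.

The theorem also applies to a single underdetermined system. The *basic solution* of a consistent system is the one obtained by row reduction with all free variables set to zero.

**COROLLARY 3.4.** *Over an algebraically closed field, a deterministic or Las Vegas method that always returns the basic solution of $[\,A\ \ I\,]x=e_n$ obeys the bounds for (R), for every $1\le p<n$.*

*Proof.* Exactly $n-\operatorname{rank}A$ pivot columns lie in the identity block. If at least $n-p$ entries of the solution in that block are nonzero, we may therefore assert that $\operatorname{rank}A\le p$.

For a generic matrix of rank $p$, the range is spanned by the columns of $\binom{Y}{I_p}$, where $Y$ has no zero entry. The pivots in the identity block are then $e_1,\dots,e_{n-p}$, and their coefficients are $-Y_{1p},\dots,-Y_{n-p,p}$. So the assertion is made on a dense subset of $D_p$. A product with $[\,A\ \ I\,]$ or its transpose costs one product with $A$ or $A^T$. □

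## 4. A Method That Attains the Bound.

We build a nonsingular submatrix $r$ rows and columns at a time. Systems with this submatrix are solved by the block Krylov technique of Coppersmith [4]; see also [6]. Random choices are avoided by restoring the required nondegeneracy each time the submatrix grows. In this section $\mathbb F$ may be any infinite field.

Let $M$ be nonsingular of order $k=mr$, and let $E$ consist of the last $r$ columns of the identity. Call $M$ *ready* if both

$$K=[E,ME,\dots,M^{m-1}E]\quad\text{and}\quad L=[E,M^TE,\dots,(M^T)^{m-1}E]^T$$

are nonsingular. Every nonsingular matrix of order $r$ is ready.

**LEMMA 4.1.** *Let $M$ be ready.*

*(i) Any $r$ systems with matrix $M$ can be solved using $O(k)$ products with $M$ and $O(rk)$ registers.*

*(ii) Suppose that $\begin{pmatrix}M&B\\ C&D\end{pmatrix}$ is nonsingular of order $k+r$. Using $O(k)$ products with it and $O(rk)$ registers, one can find scalars $\alpha,\beta$ for which*

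$$M_+=\begin{pmatrix}I&0\\ \beta E^T&I\end{pmatrix}\begin{pmatrix}M&B\\ C&D\end{pmatrix}\begin{pmatrix}I&\alpha E\\ 0&I\end{pmatrix}$$

*is ready.*

*Proof.* The nonsingular matrix $\Gamma=LMK$ has blocks $E^TM^{i+j+1}E$, for $0\le i,j<m$. These take $O(k)$ products to compute and $O(rk)$ registers to store.

To solve $MX=F$, form the blocks $E^TM^iF$ of $LF$. Solve $\Gamma Z=LF$, and evaluate $X=KZ=\sum_jM^jEZ_j$ by Horner's rule. This proves (i).

For (ii), note that

$$M_+=\begin{pmatrix}M&B'\\ C'&*\end{pmatrix},\qquad B'=B+\alpha ME,\qquad C'=C+\beta E^TM .$$

Let $E_+$ consist of the last $r$ columns of the identity of order $k+r$. By induction on $j$, the columns of $E_+,M_+E_+,\dots,M_+^jE_+$ span the direct sum of the last $r$ coordinate directions and the column space of $[B',\dots,M^{j-1}B']$.

The first condition for readiness of $M_+$ is therefore that $[B',\dots,M^{m-1}B']$ be nonsingular. Multiplying on the left by $L$ turns this into

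$$\det\left((E^TM^{i+j}B)_{i,j}+\alpha\Gamma\right)\ne0 .$$

In the same way, the second condition is

$$\det\left((CM^{i+j}E)_{i,j}+\beta\Gamma\right)\ne0 .$$

The blocks in these matrices take $O(k)$ products and $O(rk)$ registers. Each determinant is a polynomial of degree exactly $k$, since $\Gamma$ is nonsingular. Any fixed list of $k+1$ distinct scalars therefore contains suitable values of $\alpha$ and $\beta$. □

**THEOREM 4.2.** *Let $1\le r\le p\le n$. Over any infinite field, there is a deterministic method with $O(n+rp)$ registers and $O(np/r)$ products that either correctly reports $\operatorname{rank}A>p$, or returns the rank together with an admissible matrix whose entries are 0 and 1.*

*Proof.* We maintain lists $\mathcal I$ and $\mathcal J$ of $k=mr\le p$ row and column indices, initially empty. When $k>0$, we also maintain a ready matrix

$$M=P\,A[\mathcal I,\mathcal J]\,Q .$$

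Here $P$ and $Q$ are the accumulated factors from Lemma 4.1(ii). They are determined by $O(m)$ scalars, so a product with $M$ costs one product with $A$. We also carry fewer than $r$ pending columns.

The method works in $\lceil n/r\rceil$ rounds. In each round, the candidates are the pending columns and the next $r$ unexamined columns, or as many as remain.

For each candidate $j$, use Lemma 4.1(i) to find a vector $w_j$, equal to $e_j$ plus a vector supported on $\mathcal J$, such that $Aw_j$ vanishes in the rows $\mathcal I$. When $k=0$, take $w_j=e_j$. These vectors require $O(k+r)$ products and $O(n+r(k+r))$ registers in total.

Next perform elimination on the vectors $Aw_j$, storing only their entries in the pivot rows chosen during the round. For the next candidate $j$, these entries determine a vector $w$, equal to $w_j$ minus a combination of the previously accepted $w_l$, such that $Aw$ vanishes in those pivot rows. Form $Aw$.

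- If $Aw=0$, discard $j$.
- Otherwise accept $j$, and choose a new pivot row $i$ in which $Aw$ is nonzero. Obtain the entries to be stored from the product $A^Te_i$.

This takes $O(r)$ products and $O(n+r^2)$ further registers. Adjoining any initial segment of the pivots to $A[\mathcal I,\mathcal J]$ gives a nonsingular matrix.

If $k$ plus the number of accepted columns exceeds $p$, report that $\operatorname{rank}A>p$. Otherwise, if at least $r$ columns were accepted, adjoin the first $r$ pivots to $\mathcal I$ and $\mathcal J$, and apply Lemma 4.1(ii) unless $k$ was zero. The other accepted columns, fewer than $r$ in number, become pending.

Every examined column lies in the span of the columns in $\mathcal J$ and the pending columns. In the last round, we therefore adjoin all accepted pivots. This gives a nonsingular submatrix $A[\mathcal I,\mathcal J]$ whose order is $\operatorname{rank}A$.

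Let $(i_l,j_l)$ be its pivot positions, and set $H_0=\sum_le_{j_l}e_{i_l}^T$. Then

$$AH_0A=A[:,\mathcal J]\,A[\mathcal I,:].$$

The first factor has full column rank and the second has full row rank, so $H_0$ is admissible. Each round uses $O(p)$ products, and the stated bounds follow. □

The two theorems together give the tradeoff.

**THEOREM 4.3.** *There is an absolute constant $C$ such that the following hold over every algebraically closed field, for both deterministic and Las Vegas methods in the model of §3.*

*(i) If $1\le p\le n/2$ and $S\ge Cn$, the optimal number of products for deciding whether $\operatorname{rank}A\le p$ is $\Theta(n+np^2/S)$.*

*(ii) If $Cn\le S\le n^2/C$, the optimal number of products for finding the rank, or an admissible starting matrix, of an arbitrary $n\times n$ matrix is $\Theta(n^3/S)$.*

*Proof.* In Theorem 4.2, take $r$ to be the smaller of $p$ and the integer part of a small constant multiple of $S/p$. For large $C$ we have $r\ge1$, and the method uses $O(n+np^2/S)$ products. Taking $p=n$ gives the upper bound in (ii).

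For (i), Theorem 3.3 gives both $T\ge n/2$ and $T+p/2\ge np^2/(16S)$, which imply the lower bound. For (ii), apply it with $p=\lfloor n/2\rfloor$ and $q\le1$. The term $p/2$ is absorbed because $S\le n^2/C$. □

## 5. Concluding Notes.

Algebraic closedness cannot simply be dropped. Over the reals, $H_0=A^T$ is always admissible. The rank of a generic real matrix can also be certified cheaply, by the trace idea of [12]. Generate orthogonal vectors $u_1,\dots,u_p$ by the Lanczos recurrence for $A^TA$, starting from $A^Te_1$, and test whether

$$\sum_{i=1}^p\frac{\|Au_i\|^2}{\|u_i\|^2}=\sum_{j=1}^n\|Ae_j\|^2 .$$

This takes $O(n)$ products and registers, and equality forces $\operatorname{rank}A\le p$. Here one real equation does the work of $(n-p)^2$ equations, which is exactly what fact (c) forbids. Theorem 3.3 shows that this certificate has no comparably cheap substitute valid over all fields.

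For a finite field, the lower bound applies to programs that remain correct over all of its finite extensions. It does not apply to programs that exploit the size of one particular field.

Since the hint is unrestricted, the bound for (R) also covers the checking of certificates. No certificate that fits in the registers makes the rank cheaper to verify than Theorem 3.3 allows.

Two questions are left open. We have no corresponding lower bound for real methods that lack the transpose. Nor do we have one for a method that is given a single consistent right-hand side and may return any solution it likes. That task has a short certificate, the solution itself, so a proof would need a different idea.

## REFERENCES

[1] H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM, 27 (1980), pp. 384–392.

[2] A. Borodin and S. Cook, *A time-space tradeoff for sorting on a general sequential model of computation*, SIAM J. Comput., 11 (1982), pp. 287–297.

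[3] C. G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Math. Comp., 19 (1965), pp. 577–593.

[4] D. Coppersmith, *Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm*, Math. Comp., 62 (1994), pp. 333–350.

[5] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[6] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, *Faster inversion and other black box matrix computations using efficient block projections*, in Proc. ISSAC 2007, pp. 143–150.

[7] D. M. Gay, *Some convergence properties of Broyden's method*, SIAM J. Numer. Anal., 16 (1979), pp. 623–630.

[8] R. R. Gerber and F. T. Luk, *A generalized Broyden's method for solving simultaneous linear equations*, SIAM J. Numer. Anal., 18 (1981), pp. 882–890.

[9] E. Kaltofen and B. D. Saunders, *On Wiedemann's method of solving sparse linear systems*, in Proc. AAECC-9, Lecture Notes in Comput. Sci. 539, Springer, 1991, pp. 29–38.

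[10] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, *Efficient convex optimization requires superlinear memory*, in Proc. COLT 2022.

[11] D. P. O'Leary, *Why Broyden's nonsymmetric method terminates on linear equations*, SIAM J. Optim., 5 (1995), pp. 231–235.

[12] B. D. Saunders, A. Storjohann, and G. Villard, *Matrix rank certification*, Electron. J. Linear Algebra, 11 (2004), pp. 16–23.

[13] I. R. Shafarevich, *Basic Algebraic Geometry 1*, 3rd ed., Springer, 2013.

[14] P. Sonneveld and M. B. van Gijzen, *IDR(s): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations*, SIAM J. Sci. Comput., 31 (2008), pp. 1035–1062.

[15] D. H. Wiedemann, *Solving sparse linear equations over finite fields*, IEEE Trans. Inform. Theory, 32 (1986), pp. 54–62.
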